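\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cpath}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LP}{\mathbf{LP}}
\DeclareMathOperator{\im}{im}

\title{Central Paths of Extremal Total Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{90C51, 90C05, 53A04}

\begin{document}

\begin{abstract}
We determine, up to a constant factor, the largest total curvature of the central path over linear programs with $m$ inequalities, a bounded feasible set, and integer data whose minors have at most $L$ bits. For the primal and the primal-dual path alike, it is $\Theta(\sqrt m\,L^2)$ whenever $C\log m\le L\le 2^{m/5}$. The upper bound is obtained by continuing the path to complex values of the barrier parameter. The lower bound combines three systems of inequalities whose numbers of oscillations multiply. One of them yields a program with $3r+4$ inequalities in dimension $r+1$ and total curvature at least $3(3^r-1)$. This improves the bound $\Omega(2^r)$ of Allamigeon, Benchimol, Gaubert and Joswig for the same number of inequalities.
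\end{abstract}

\maketitle

\section{Introduction}
\noindent
A linear program with $m$ inequalities, whose integer data have minors of at most $L\ge\log m$ bits, can be solved by following its central path for $O(\sqrt m\,L)$ steps~\cite{Renegar}. The total curvature of the path has long been studied as a geometric counterpart of this number of steps. Deza, Terlaky and Zinchenko conjectured that it is $O(m)$~\cite{DTZ08}. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ14} refuted the conjecture. They gave linear programs with $3r+4$ inequalities in dimension $2r+2$, depending on a parameter $t$, whose primal and primal-dual central paths have total curvature at least $(2^{r-1}-1)\frac{\pi}{2}$ in the limit $t\to\infty$. They also remarked that a parameter with about $r^22^r$ bits suffices for a curvature of $\Omega(2^r)$. This leaves open how large the curvature can be for given $m$ and $L$, and whether such long coefficients are needed.

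The aim of this paper is to answer both questions. Let $K(m,L)$ be the largest total curvature of the central path among linear programs over polytopes with at most $m$ inequalities and with integer data whose minors are at most $2^L$ in absolute value. Our main result, Theorem~\ref{th:main}, is that
\[
K(m,L)=\Theta\bigl(\sqrt m\,L^2\bigr)\qquad\text{for}\quad C\log m\le L\le 2^{m/5}\,,
\]
where $C$ and the implied constants are absolute. It holds for the primal path and for the primal-dual path. Thus the curvature can exceed the classical iteration bound by a factor of order $L$, and by no more.

In the setting of~\cite{ABGJ14}, it follows that the least $L$ allowing curvature $2^r$ with $3r+4$ inequalities is $\Theta(2^{r/2}r^{-1/4})$. In terms of the total length $n$ of the input, the worst-case curvature is $n^{5/2}$, up to a factor $O(\sqrt{\log n})$. We also improve the exponential rate when the coefficients are unrestricted: by Theorem~\ref{th:three}, for every $r\ge1$ a curvature of $3(3^r-1)$ is reached with $3r+4$ inequalities in dimension $r+1$.

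The upper bound comes from complex analysis. The central path extends holomorphically to discs of relative radius about $1/\sqrt m$. Apart from two almost straight ends, it is covered by $O(\sqrt m\,L)$ of these discs. On each of them, the formulas of Crofton and Jensen bound the curvature by $O(L)$.

For the lower bound, we realize the factors $L$, $\sqrt m$ and $L$ by three blocks of inequalities. The first is a rescaling of the system of~\cite{ABGJ14}. It makes the ratio of two variables oscillate $\Omega(L)$ times. The second uses repeated inequalities to turn each of these oscillations into $\Omega(\sqrt m)$ oscillations. The third forces the central path to iterate a cubic map at smaller and smaller scales, and gains another factor $\Omega(L)$. The last two blocks are essentially homogeneous, so that the same inequalities serve at every scale visited by the first. As a result, the numbers of oscillations multiply, while the numbers of inequalities and of bits only add. The main task is to control the influence of each block on the preceding ones without losing more than a constant factor.

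\subsection*{Related Work.}
The closest earlier result is the main theorem of~\cite{ABGJ14}. It was reworked in~\cite{ABGJ18}, where the curvature is $\Omega(2^r)$ with $3r+1$ inequalities, and where exponential lower bounds on the number of iterations are derived. The underlying tropical system goes back to Bezem, Nieuwenhuis and Rodr\'iguez-Carbonell~\cite{BNR}. Allamigeon, Gaubert and Vandame~\cite{AGV} extended the iteration bound to all self-concordant barriers, obtaining $2^{m/2}-1$ iterations with $m$ inequalities; note that $3^{1/3}>2^{1/2}$. Kaul and V\'egh~\cite{KV} recently gave an analysis of the straight line complexity of the example of~\cite{ABGJ18} which avoids tropical geometry. Their estimates locate the central path up to factors depending on $m$. We need absolute constants, and so we work directly with the optimality conditions.

The use of many redundant inequalities to push the central path along the edges of a Klee--Minty cube is due to Deza, Nematollahi, Peyghami and Terlaky~\cite{DNPT}. It was refined in~\cite{DNT,DTZ09,NT}, leading to about $\sqrt m$ sharp turns, up to logarithmic factors. Our second block is a homogeneous variant of this idea. The lower bounds on the curvature proved in all the papers above are at most linear in the length of the input.

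As for upper bounds, Dedieu, Malajovich and Shub~\cite{DMS} combined Crofton's formula with B\'ezout's theorem to get the bound $2\pi d\binom{m-1}{d}$ in dimension $d$. De Loera, Sturmfels and Vinzant~\cite{DSV} refined it in terms of matroids. These bounds do not see the size of the data. We keep the integral-geometric step of~\cite{DMS} and replace the algebraic count by an analytic one. Our treatment of the two ends of the path is a quantitative version, for derivatives of order at most two, of a boundedness theorem of G\"uler~\cite{Guler}.

\section{Preliminaries}

\subsection{Linear programs and their central paths}
Products and quotients of vectors are taken entrywise, $\one$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean or Hermitian norm. We consider the dual pair of linear programs
\[
\min\,\{c^\top x \mid Ax+s=b,\ s\ge0\}\,,\qquad
\max\,\{-b^\top y\mid A^\top y=-c,\ y\ge0\}\,.
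\]
As usual in this subject, inequalities may be redundant or repeated, and all of them are counted.

\begin{assumption}\label{ass}
We have $A\in\Z^{m\times d}$, $b\in\Z^m$ and $c\in\Z^d\setminus\{0\}$. The set $P=\{x\in\R^d\mid Ax\le b\}$ is bounded and contains a point with $Ax<b$.
\end{assumption}

In particular, $A$ has rank $d<m$. For $\mu>0$, let $x(\mu)$ be the minimizer of
\begin{equation}\label{eq:barrier}
\frac{c^\top x}{\mu}-\sum_{i=1}^m\log\,(b-Ax)_i\,.
\end{equation}
Together with $s(\mu)=b-Ax(\mu)$ and $y(\mu)=\mu\one/s(\mu)$, it forms the only solution of
\begin{equation}\label{eq:cp}
Ax+s=b\,,\qquad A^\top y=-c\,,\qquad sy=\mu\one\,,\qquad s,y>0\,.
\end{equation}
This solution is analytic in $\mu$. The value $c^\top x(\mu)$ exceeds the optimum by at most $m\mu$. As $\mu\to\infty$, the point $x(\mu)$ tends to the analytic center, which minimizes~\eqref{eq:barrier} with the first term removed. See~\cite{RTV} for these facts. Dots denote derivatives with respect to $\mu$.

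Depending on the author, the \emph{primal central path} is one of the curves $x$, $s$, $(x,s)$, and the \emph{primal-dual central path} is one of $(s,y)$, $(x,s,y)$. The paths of~\cite{ABGJ14} are $s$ and $(s,y)$ in our notation. We write $\cpath$ for any one of these five curves. All our results hold for each of them.

\subsection{Estimates from Cramer's rule}
Let $\Delta$ be the largest absolute value of a minor of $\left(\begin{smallmatrix}A&b\\c^\top&0\end{smallmatrix}\right)$, and put $\Lambda:=m\Delta\ge2$. We write $f\lesssim g$ if $f\le\Lambda^{C}g$ for some absolute constant $C$. The constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

\begin{lemma}\label{lem:cramer}
The following properties hold.
\begin{enumerate}[(i)]
\item We have $\norm{x},\norm{b-Ax}\lesssim1$ on $P$. The non-zero slacks at the vertices of $P$, and the non-zero coordinates of the vertices of the dual feasible set, lie in $[1/\Delta,\Delta]$.
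\item We have $\norm{h}\lesssim\norm{Ah}$ for all $h\in\CC^d$.
\item Let $V$ be $\im A$ or $\ker A^\top$. For all $\xi\in V$ and $I\subset[m]$, there is $\xi'\in V$ with $\xi'_I=\xi_I$ and $\norm{\xi'}\lesssim\norm{\xi_I}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Coordinates and slacks of vertices are, up to sign, quotients of two minors. This gives~(i). The inverse of a non-singular submatrix of $A$ has entries bounded by $\Delta$. Hence a consistent linear system, whose matrix is a submatrix of $A$ or of $A^\top$ and whose right-hand side is $a$, has a solution of norm $\lesssim\norm a$. This gives~(ii), since $A$ is injective. For~(iii), apply it to the system $A_Ih=\xi_I$ and take $\xi'=Ah$, or to the system $A_{[m]\setminus I}^\top\,\xi'_{[m]\setminus I}=-A_I^\top\xi_I$.
\end{proof}

By strict complementarity~\cite{RTV}, there is a partition $[m]=B\cup N$ in which $B$ is the set of indices $i$ with $s_i>0$ in some primal optimal solution, and $N$ is the set of indices $i$ with $y_i>0$ in some dual optimal solution.

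\begin{lemma}\label{lem:size}
For all $\mu>0$, the point of the central path with parameter $\mu$ satisfies
\[
\norm{y}\lesssim1+\mu\,,\qquad \norm{y_B}\lesssim\mu\,,\qquad \norm{s_N}\lesssim\mu\,,\qquad
\norm{\dot\cpath}\gtrsim\norm{\dot x}\gtrsim(1+\mu)^{-2}\,.
\]
\end{lemma}

\begin{proof}
If $\bar s$ is a feasible slack vector and $\bar y$ is dual feasible, then $(s-\bar s)^\top(y-\bar y)=0$, that is,
\[
\bar s^\top y+\bar y^\top s=m\mu+\bar s^\top\bar y\,.
\]
For each $i$, some vertex of $P$ has $\bar s_i\ge1/\Delta$. Taking any dual vertex for $\bar y$ gives $y_i\lesssim1+\mu$. Both optimal faces are bounded, the dual one because the primal program is strictly feasible. So for $i\in B$ some optimal vertex has $\bar s_i\ge1/\Delta$, and for $i\in N$ some optimal dual vertex has $\bar y_i\ge1/\Delta$. As $\bar s^\top\bar y=0$ for optimal pairs, the next two bounds follow.

Finally, differentiating $c/\mu+A^\top(\one/s)=0$ gives
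\begin{equation}\label{eq:velocity}
c=A^\top\operatorname{diag}(y)^2A\,\dot x\,.
\end{equation}
Thus $1\le\norm c\lesssim(1+\mu)^2\norm{\dot x}$. Moreover, $\norm{\dot s}\gtrsim\norm{\dot x}$ by Lemma~\ref{lem:cramer}~(ii).
\end{proof}

\subsection{Total curvature and swings}
Let $\sigma$ be a smooth curve in $\R^p$ with non-vanishing derivative, defined on an interval $J$. Its \emph{total curvature} $\kappa(\sigma,J)$ is the length of the spherical curve $\dot\sigma/\norm{\dot\sigma}$. It does not depend on the parameterization, and it is at most $\int_J\norm{\ddot\sigma}/\norm{\dot\sigma}$. We use two classical facts. First, it is at least the sum of the angles between consecutive edge vectors of any inscribed polygonal curve~\cite{Milnor}. Second, Crofton's formula~\cite[Theorem~4.1]{DMS} states that
\begin{equation}\label{eq:crofton}
\kappa(\sigma,J)=\pi\,\mathbb E\,\#\{\mu\in J\mid g^\top\dot\sigma(\mu)=0\}\,,
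\end{equation}
where $g$ is uniformly distributed on the unit sphere of $\R^p$. We abbreviate $\kappa(\cpath,(0,\infty))$ to $\kappa(\cpath)$.

We say that a function $f\colon J\to\R$ \emph{swings $\nu$ times across} $[\alpha,\beta]$, where $\alpha<\beta$, if there are $\mu_0<\dots<\mu_\nu$ in $J$ at which $f$ is alternately at most $\alpha$ and at least $\beta$, starting with either one.

\begin{lemma}\label{lem:swing}
Let $f,g\colon J\to\R$, where $f$ is continuous and swings $\nu$ times across $[\alpha,\beta]$. Let $\alpha\le t_0<\dots<t_p\le\beta$ and $\alpha'<\beta'$. Suppose that $f(\mu)=t_j$ implies $g(\mu)\le\alpha'$ for the indices $j$ of one parity, and $g(\mu)\ge\beta'$ for those of the other. Then $g$ swings $p\nu$ times across $[\alpha',\beta']$.
\end{lemma}

\begin{proof}
By the intermediate value theorem, there are $p\nu+1$ increasing parameters at which $f$ takes the values $t_0,t_1,\dots,t_p,t_{p-1},\dots,t_0,t_1,\dots$, or the analogous sequence starting from $t_p$. The parity of the index alternates along this sequence.
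\end{proof}

\section{The complexification of the central path}\label{sec:upper}

In this section we prove the following upper bound.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, we have $\kappa(\cpath)=O\bigl(\sqrt m\,\log^2(m\Delta)\bigr)$.
\end{theorem}

\subsection{Analytic continuation}
The first ingredient is a complex version of the usual short-step estimate.

\begin{lemma}\label{lem:disc}
For every $\mu_0>0$, the map $\theta\mapsto(x,s,y)(\mu_0(1+\theta))$ extends holomorphically to the disc $|\theta|<1/(5\sqrt m)$. On this disc, $Ax+s=b$, $|s_i|\le2s_i(\mu_0)$ and $|y_i|\le2y_i(\mu_0)$ for all $i$.
\end{lemma}

\begin{proof}
Write $s^0=s(\mu_0)$ and $y^0=y(\mu_0)$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto the subspace $\{a/s^0\mid a\in\im A\}$, and let $\Pi'=I-\Pi$. Extend both to $\CC^m$, and consider
\[
\Phi_\theta(h):=\theta\one-(\Pi h)(\Pi'h)
\]
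on the ball $\norm h\le1/4$ of $\CC^m$. We have $\norm{(\Pi h)(\Pi'h)}\le\norm{\Pi h}\norm{\Pi'h}\le\norm h^2/2$. Hence $\norm{\Phi_\theta(h)}\le1/5+1/32<1/4$. For $h,\tilde h$ in the ball, we also have
\[
\norm{\Phi_\theta(h)-\Phi_\theta(\tilde h)}\le\norm{\Pi(h-\tilde h)}\norm{\Pi'h}+\norm{\Pi\tilde h}\norm{\Pi'(h-\tilde h)}\le\tfrac12\norm{h-\tilde h}\,.
\]
So the iterates of $\Phi_\theta$ from $0$, which are real polynomials in $\theta$, converge uniformly to a holomorphic fixed point $h(\theta)$. Put $s=s^0(\one+\Pi h)$ and $y=y^0(\one+\Pi'h)$. Then $s-s^0$ lies in the complex range of $A$, so that $Ax+s=b$ defines a holomorphic function $x$. Since $y^0=\mu_0\one/s^0$, we have $A^\top(y-y^0)=0$. The fixed point equation reads $sy=\mu_0(1+\theta)\one$. For real $\theta$, the vectors $s$ and $y$ are real and positive, and so they give the solution of~\eqref{eq:cp}.
\end{proof}

\subsection{The two ends of the path}

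\begin{lemma}\label{lem:ends}
There is an absolute constant $C_0$ such that $\cpath$ has total curvature at most $1$ on each of the intervals $(0,\Lambda^{-C_0}]$ and $[\Lambda^{C_0},\infty)$.
\end{lemma}

\begin{proof}
First let $\mu\le1$. We show that $\norm{\ddot\cpath}\lesssim1$. This suffices, since $\norm{\dot\cpath}\gtrsim1$ by Lemma~\ref{lem:size}. By Lemmas~\ref{lem:cramer} and~\ref{lem:size}, we have $1\lesssim s_i\lesssim1$ for $i\in B$, and $1\lesssim y_i\lesssim1$ for $i\in N$. Differentiating $sy=\mu\one$ once and twice gives
\begin{equation}\label{eq:derivatives}
\frac{\dot s}{s}+\frac{\dot y}{y}=\frac{\one}{\mu}\,,\qquad
\frac{\ddot s}{s}+\frac{\ddot y}{y}=-\frac{2\dot s\dot y}{\mu}\,.
\end{equation}
The derivatives of $s$ lie in $\im A$, those of $y$ lie in $\ker A^\top$, and $sy=\mu\one$. So in each identity the two vectors on the left are orthogonal, and neither is longer than the right-hand side. The first identity and Lemma~\ref{lem:size} then give $\norm{\dot s_N},\norm{\dot y_B}\lesssim1$.

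To bound $\dot s_B$, consider any $a\in\im A$ with $a_N=0$. If $y^*$ is dual optimal, then $a^\top y=a^\top y^*=0$. Thus $\sum_{i\in B}a_i/s_i=0$ for all $\mu$, and therefore
\begin{equation}\label{eq:face}
\sum_{i\in B}\frac{a_i\dot s_i}{s_i^2}=0\,,\qquad
\sum_{i\in B}\frac{a_i\ddot s_i}{s_i^2}=2\sum_{i\in B}\frac{a_i\dot s_i^2}{s_i^3}\,.
\end{equation}
Fix $\mu$. By Lemma~\ref{lem:cramer}~(iii), there is $\xi\in\im A$ with $\xi_N=\dot s_N$ and $\norm\xi\lesssim1$. The first identity in~\eqref{eq:face}, with $a=\dot s-\xi$, gives $\norm{\dot s_B/s_B}\le\norm{\xi_B/s_B}$. Hence $\norm{\dot s}\lesssim1$. The same reasoning applies to $y$ with $B$ and $N$ exchanged. Indeed, if $a\in\ker A^\top$ and $a_B=0$, then $a^\top s=a^\top s^*=0$ for an optimal slack vector $s^*$, and so $\sum_{i\in N}a_i/y_i=0$. Hence $\norm{\dot y}\lesssim1$.

The second identity in~\eqref{eq:derivatives} now gives $\norm{\ddot s_N},\norm{\ddot y_B}\lesssim1$. Choose $\xi\in\im A$ with $\xi_N=\ddot s_N$ and $\norm\xi\lesssim1$. The second identity in~\eqref{eq:face}, with $a=\ddot s-\xi$, shows that $X:=\norm{\ddot s_B/s_B}$ satisfies $X^2\lesssim X+1$. Thus $\norm{\ddot s}\lesssim1$, and symmetrically $\norm{\ddot y}\lesssim1$. Lemma~\ref{lem:cramer}~(ii) gives $\norm{\ddot x}\lesssim1$.

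Now let $\mu\ge1$, and let primes denote derivatives with respect to $\tau=1/\mu$. Here $1\lesssim s_i\lesssim1$ for all $i$. So the matrix $H=A^\top\operatorname{diag}(s)^{-2}A$ satisfies $\norm H,\norm{H^{-1}}\lesssim1$. By~\eqref{eq:velocity}, we have $x'=-H^{-1}c$ and $x''=-H^{-1}H'x'$. It follows that $1\lesssim\norm{x'},\norm{s'}\lesssim1$ and $\norm{x''},\norm{s''}\lesssim1$. This settles the three primal curves. For the two primal-dual curves, we use the tangent vector
\[
(\dot x,\dot s,\dot y)=\Bigl(-\tau^2x',\ -\tau^2s',\ \frac{\one}{s}+\frac{\tau s'}{s^2}\Bigr)\,.
\]
Its derivative with respect to $\tau$ has norm $\lesssim1$, and its last component has norm $\gtrsim1$ once $\tau$ is below a suitable power of $1/\Lambda$. For such $\tau_0$, the unit tangent therefore travels a distance $\lesssim\tau_0$ as $\tau$ ranges over $(0,\tau_0]$.
\end{proof}

\subsection{Counting zeros}

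\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\rho=1/(5\sqrt m)$ and $\mu_0\in[\Lambda^{-C_0},\Lambda^{C_0}]$. By Lemmas~\ref{lem:cramer}, \ref{lem:size} and~\ref{lem:disc}, the function $\theta\mapsto\cpath(\mu_0(1+\theta))$ is holomorphic and of norm $\lesssim1$ for $|\theta|<\rho$. Let $F$ be its derivative. Cauchy's estimate gives $\norm{F(\theta)}\lesssim1$ for $|\theta|\le\rho/2$, and Lemma~\ref{lem:size} gives $\norm{F(0)}\gtrsim1$.

Put $e=F(0)/\norm{F(0)}$, and let $g$ be a real unit vector with $g^\top e\neq0$. By Jensen's formula, the number of zeros of $g^\top F$ in the disc $|\theta|\le\rho/4$ is at most
\[
\log_2\frac{\max_{|\theta|=\rho/2}|g^\top F(\theta)|}{|g^\top F(0)|}\le O(\log\Lambda)+\log_2\frac1{|g^\top e|}\,.
\]
The ambient dimension $p$ is at most $3m$. For $g$ uniform on the sphere, the event $|g^\top e|\le t$ has probability at most $t\sqrt p$, so the last term has expectation $O(\log m)$. By~\eqref{eq:crofton}, the total curvature of $\cpath$ on $[\mu_0,\mu_0(1+\rho/4)]$ is $O(\log\Lambda)$. The interval $[\Lambda^{-C_0},\Lambda^{C_0}]$ is covered by $O(\sqrt m\log\Lambda)$ intervals of this form, and Lemma~\ref{lem:ends} accounts for the rest of the path.
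\end{proof}

\section{Compounded oscillations and central paths with extremal curvature}\label{sec:lower}
\noindent
Fix integers $r\ge1$, $k\ge2$ and $\ell\ge1$. We define a linear program $\LP_{r,k,\ell}$ in the $2r+k+\ell+2$ variables $u_0,v_0,\dots,u_r,v_r$, $w_1,\dots,w_k$ and $z_1,\dots,z_\ell$. It minimizes $v_0$ subject to three blocks of inequalities. We use the abbreviations
\[
q:=u_r+v_r\,,\qquad w_0:=2^k(v_r-u_r)\,,\qquad z_0:=w_k/16\,.
\]

Let $T_i:=\frac12\,36^{2^{r-i}}$, so that $T_r=18$ and $T_{i-1}=2T_i^2$. The \emph{doubling block} is the system of~\cite{ABGJ14} with modified coefficients:
\begin{equation}\label{eq:I}\tag{I}
\begin{gathered}
u_0\le T_0\,,\qquad v_0\le T_0^2\,,\qquad u_r\ge0\,,\qquad v_r\ge0\,,\\
u_i\le T_iu_{i-1}\,,\qquad u_i\le T_iv_{i-1}\,,\qquad v_i\le u_{i-1}+v_{i-1}\qquad\text{for }1\le i\le r\,.
\end{gathered}
\end{equation}

Let $\beta_i:=2^{k-i}$ and $D:=2^{k+2}$. The \emph{folding block} is
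\begin{equation}\label{eq:II}\tag{II}
w_i+\beta_iq\pm w_{i-1}\ge0\,,\qquad w_i\le Dq\quad(\text{repeated $n_i$ times})\qquad\text{for }1\le i\le k\,.
\end{equation}
To define the multiplicities, put $\lambda_i:=12\,(3/2)^{k-i}$ and $G_{k+1}:=1$, and for $i=k,\dots,1$ set
\begin{equation}\label{eq:mult}
n_i:=\bigl\lceil(D+\beta_i)(G_{i+1}+\lambda_i)\bigr\rceil\,,\qquad G_i:=G_{i+1}+\frac{n_i}{D-2\beta_i}\,.
\end{equation}

Let $\eta_j:=2^{3-9\cdot3^j}$, so that $\eta_0=1/64$ and $\eta_j=\eta_{j-1}^3/64$, and let $E:=T_0^4$. The \emph{cubic block} is
\begin{equation}\label{eq:III}\tag{III}
\begin{gathered}
\left.\begin{aligned}
q+z_{j-1}-2(1-\eta_{j-1}^2)\,z_j&\ge0\\
q+2z_{j-1}+\tfrac23(1-4\eta_{j-1}^2)\,z_j&\ge0\\
q-z_{j-1}-\tfrac23(1-\eta_{j-1}^2)\,z_j&\ge0
\end{aligned}\;\right\}\qquad\text{for }1\le j\le\ell\,,\\
q+2z_\ell\ge0\,,\qquad E+z_\ell\ge0\,,\qquad E-z_\ell\ge0\,.
\end{gathered}
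\end{equation}
To obtain integer data, we multiply the three inequalities of index $j$ by $48\,\eta_{j-1}^{-2}$. This only adds a constant to~\eqref{eq:barrier}, so we ignore it when studying $x(\mu)$.

By the \emph{length} of a linear program we mean the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $A$, $b$ and $c$.

\begin{lemma}\label{lem:data}
The program $\LP_{r,k,\ell}$ satisfies Assumption~\ref{ass} and has optimal value $0$. It has $m\le3r+3\ell+1000\cdot4^k$ inequalities, it satisfies $\log\Delta=O(2^r+k+3^\ell)$, and its length is $O(md+2^r+3^\ell)$.
\end{lemma}

\begin{proof}
By descending induction, \eqref{eq:I} forces all $u_i,v_i$ to be non-negative, and positive at strictly feasible points. They are clearly bounded above. Next, $-\beta_iq\le w_i\le Dq$. Each $z_j$ is bounded in terms of $q$ and $z_{j-1}$, because its coefficients have both signs. A strictly feasible point is obtained from a strict solution of~\eqref{eq:I} with $u_r=v_r$ small, by setting $w=0$ and $z=0$. The origin is feasible, so the optimal value is $0$.

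We have $n_i\le(D+2\beta_i)(G_{i+1}+\lambda_i)$ and $(D+2\beta_i)/(D-2\beta_i)\le1+2^{1-i}$. Hence $G_i\le2(1+2^{-i})(G_{i+1}+\lambda_i)$, that is,
\[
\frac{G_i}{\beta_i}\le(1+2^{-i})\Bigl(\frac{G_{i+1}}{\beta_{i+1}}+24\,(3/4)^{k-i}\Bigr)\,.
\]
Since $\prod_{i\ge1}(1+2^{-i})<3$ and $G_{k+1}/\beta_{k+1}=2$, we get $G_i/\beta_i\le3(2+96)<300$. Thus $n_i\le5\beta_0\cdot162\beta_i$ and $\sum_in_i\le810\cdot4^k$. There are $3r+3\ell+2k+7$ other inequalities.

A non-zero minor uses no row twice, so we may discard the repetitions when bounding $\Delta$. Then the columns of $u_r$, $v_r$ and $b$ have norm $2^{O(2^r+k+3^\ell)}$. Every other column has at most six non-zero entries. These are bounded by $T_{i+1}$ for $u_i$ and $v_i$, by an absolute constant for $w_i$, and by $2^{O(3^j)}$ for $z_j$. Hadamard's inequality gives the bound on $\Delta$. Finally, the non-zero entries take $O(2^r)$ bits in all in~\eqref{eq:I}, $O(k)$ bits per row in~\eqref{eq:II}, and $O(2^r+3^\ell)$ bits in all in~\eqref{eq:III}.
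\end{proof}

From now on, the variables denote the coordinates of $x(\mu)$, and swings are counted on the interval $(0,T_0^2]$ unless stated otherwise. We use the normalized coordinates
\[
\omega_i:=w_i/q\quad(0\le i\le k)\,,\qquad\zeta_j:=z_j/q\quad(0\le j\le\ell)\,.
\]
The folding block is treated last, because its analysis needs an estimate on the cubic block.

\subsection{Oscillations of the doubling block}
The other two blocks may contain far more inequalities than~\eqref{eq:I}. The point of the next proof is that they can only push $u_r$ and $v_r$ upwards, which does no harm.

\begin{proposition}\label{prop:I}
On the central path of $\LP_{r,k,\ell}$ we have $1\le q\le E$ and $|\omega_0|\le2^k$, and $\omega_0$ swings $2^r$ times across $[-2^{k-1},2^{k-1}]$.
\end{proposition}

\begin{proof}
Fix $\mu$, and consider the affine function $x\mapsto\sum_i(b-Ax)_i/s_i(\mu)$, where $i$ ranges over the rows of~\eqref{eq:II} and~\eqref{eq:III}. The variables $w_i$ and $z_j$ occur only in these rows and have zero cost. By stationarity of~\eqref{eq:barrier}, their coefficients in this function vanish. So it has the form $\alpha u_r+\alpha'v_r+\alpha''$. Every pair $u_r,v_r\ge0$ extends to a solution of~\eqref{eq:II} and~\eqref{eq:III}: take $w_i=|w_{i-1}|-\beta_iq$, so that $|w_i|\le\beta_iq$, and $z_1=\dots=z_\ell=0$. Hence the function is non-negative on the whole quadrant, and $\alpha,\alpha'\ge0$.

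For $1\le i\le r$, stationarity with respect to $u_i$ and $v_i$ now gives
\[
\frac1{T_iu_{i-1}-u_i}+\frac1{T_iv_{i-1}-u_i}\ge\frac1{u_i}\,,\qquad
\frac1{u_{i-1}+v_{i-1}-v_i}\ge\frac1{v_i}\,.
\]
Indeed, for $i=r$ the left-hand sides equal $1/u_r+\alpha$ and $1/v_r+\alpha'$. For $i<r$ they equal sums of positive terms, which include $T_{i+1}/(T_{i+1}u_i-u_{i+1})\ge1/u_i$ and $T_{i+1}/(T_{i+1}v_i-u_{i+1})\ge1/v_i$, respectively. It follows that
\begin{equation}\label{eq:minmax}
\frac13\le\frac{u_i}{T_i\min(u_{i-1},v_{i-1})}\le1\,,\qquad\frac12\le\frac{v_i}{u_{i-1}+v_{i-1}}\le1\,.
\end{equation}
In the same way, $T_0/2\le u_0\le T_0$ and $1/\mu+1/(T_0^2-v_0)\ge1/v_0$.

By~\eqref{eq:minmax}, the ratio $(u_i+v_i)/(u_{i-1}+v_{i-1})$ lies in $[1/2,T_i]$. Since $T_1\cdots T_r\le T_0$, we obtain $1\le2^{-r-1}T_0\le q\le(T_0+T_0^2)T_0\le E$.

Put $\rho_i=v_i/u_i$ and $R_i=T_i/6$. At $\mu=1/m$ we have $v_0\le m\mu=1$, so $\rho_0\le1/R_0$. At $\mu=T_0^2$ we have $2/(T_0^2-v_0)\ge1/v_0$, so $v_0\ge T_0^2/3$ and $\rho_0\ge R_0$. Thus $\rho_0$ swings once across $[1/R_0,R_0]$. Moreover, \eqref{eq:minmax} shows that
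\[
\rho_{i-1}=1\ \Longrightarrow\ \rho_i\le\frac6{T_i}=\frac1{R_i}\,,\qquad
\rho_{i-1}=R_{i-1}^{\pm1}\ \Longrightarrow\ \rho_i\ge\frac{R_{i-1}}{2T_i}=R_i\,.
\]
By Lemma~\ref{lem:swing} and induction, $\rho_i$ swings $2^i$ times across $[1/R_i,R_i]$. It remains to note that $R_r=3$ and $\omega_0=2^k(\rho_r-1)/(\rho_r+1)$.
\end{proof}

\subsection{Oscillations of the cubic block}
In this subsection, we only use that $0<q\le E$, and that $(z_1,\dots,z_\ell)$ minimizes the logarithmic barrier of~\eqref{eq:III} for the given values of $q$ and $z_0$. For fixed $q$, this barrier is, up to a constant, the convex function
\[
\Psi(\zeta_0,\dots,\zeta_\ell)=\sum_{j=1}^{\ell}f_j(\zeta_{j-1},\zeta_j)-\log(1+2\zeta_\ell)-\log(E/q+\zeta_\ell)-\log(E/q-\zeta_\ell)\,,
\]
where $f_j$ is the barrier of the three inequalities of index $j$ with $q=1$. The coefficients in~\eqref{eq:III} were chosen for the following partial fraction identity, in which $\eta=\eta_{j-1}$:
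\begin{equation}\label{eq:cubic}
\begin{gathered}
\partial_2f_j(\xi,0)=\frac{2(1-\eta^2)}{1+\xi}-\frac{2(1-4\eta^2)}{3(1+2\xi)}+\frac{2(1-\eta^2)}{3(1-\xi)}=2+\phi_j(\xi)\,,\\
\text{where}\quad\phi_j(\xi):=\frac{4\xi(\xi^2-\eta^2)}{(1-\xi^2)(1+2\xi)}\,.
\end{gathered}
\end{equation}
To check it, compare the residues at $-1$, $-1/2$, $1$ and the limits at infinity. The constant $2$ is cancelled by the next level. Indeed, $\partial_1f_{j+1}(0,0)=-2$, and the sum of the last three terms of $\Psi$ also has derivative $-2$ at $0$. What remains is the cubic term $\phi_j$, which triples oscillations as in the classical iteration of Chebyshev polynomials.

\begin{lemma}\label{lem:cubic}
Let $\zeta=(\zeta_0,\dots,\zeta_\ell)$, where $(\zeta_1,\dots,\zeta_\ell)$ minimizes $\Psi(\zeta_0,\cdot)$.
\begin{enumerate}[(i)]
\item If $1\le j\le\ell$ and $|\zeta_{j-1}|\le1/32$, then $\phi:=\phi_j(\zeta_{j-1})$ satisfies $\phi\,\zeta_j\le-\phi^2/32$.
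\item The partial derivative $\gamma:=\partial\Psi/\partial\zeta_0$ at $\zeta$ satisfies
\[
(\gamma+2)\bigl(\tfrac14-\zeta_0\bigr)\le\tfrac15\,,\qquad(\gamma+2)\bigl(\tfrac14+\zeta_0\bigr)\ge-1\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Freeze $\zeta_0,\dots,\zeta_{j-1}$, and let $\Psi_j$ be the resulting function of the remaining coordinates. It is minimized at $(\zeta_j,\dots,\zeta_\ell)$. By~\eqref{eq:cubic} and the cancellation just described, its gradient at the origin is $(\phi,0,\dots,0)$. Convexity gives
\[
\min\Psi_j\ge\Psi_j(0)+\phi\,\zeta_j\,.
\]
Now consider $\Psi_j(t,0,\dots,0)$ for $|t|\le1/32$. Six logarithms depend on $t$. Their arguments are at least $7/8$, and the squares of the coefficients of $t$ sum to at most $11$. So the second derivative is at most $11\,(8/7)^2<16$. Since $|\phi|\le1/2$, we may take $t=-\phi/16$, and obtain
\[
\min\Psi_j\le\Psi_j(0)+\phi t+8t^2=\Psi_j(0)-\phi^2/32\,.
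\]

(ii) We have $\nabla\Psi(\zeta)=(\gamma,0,\dots,0)$ and $\nabla\Psi(0)=(-2,0,\dots,0)$. Using convexity twice, we get
\[
\Psi(t,0,\dots,0)\ge\Psi(\zeta)+\gamma(t-\zeta_0)\ge\Psi(0)-2\zeta_0+\gamma(t-\zeta_0)
\]
for $|t|\le1/4$. Equivalently, $(\gamma+2)(t-\zeta_0)\le2t-\log\bigl((1-t^2)(1+2t)\bigr)$. The right-hand side equals $\frac12-\log\frac{45}{32}<\frac15$ at $t=\frac14$, and $\log\frac{32}{15}-\frac12<1$ at $t=-\frac14$.
\end{proof}

\begin{proposition}\label{prop:III}
If $\zeta_0$ swings $\nu$ times across $[-\frac1{32},\frac1{32}]$ on some interval, then $\zeta_\ell$ swings $3^\ell\nu$ times across $[-2\eta_\ell,2\eta_\ell]$ on that interval.
\end{proposition}

\begin{proof}
Let $\eta=\eta_{j-1}\le1/64$. At the four points $-2\eta$, $-\eta/2$, $\eta/2$, $2\eta$, the function $\phi_j$ has alternating signs, and its absolute value is at least $\frac32\eta^3/\frac{17}{16}\ge\eta^3$. By Lemma~\ref{lem:cubic}~(i), whenever $\zeta_{j-1}$ equals one of these points, $\zeta_j$ has the sign opposite to that of $\phi_j(\zeta_{j-1})$, and $|\zeta_j|\ge\eta^3/32=2\eta_j$. Since $2\eta_0=1/32$, the claim follows from Lemma~\ref{lem:swing} by induction on $j$.
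\end{proof}

\subsection{Oscillations of the folding block}
Let $Z$ be the map obtained by applying the folds $\omega\mapsto|\omega|-\beta_i$ successively for $i=1,\dots,k$. Each of the first $k-2$ folds sends the even integers of $[-\beta_{i-1},\beta_{i-1}]$ to even integers of $[-\beta_i,\beta_i]$, and preserves their class modulo $4$. The last two folds together send $0,\pm4$ to $1$ and $\pm2$ to $-1$. Hence
\begin{equation}\label{eq:zigzag}
Z(2j)=(-1)^j\qquad\text{for all integers $j$ with }|2j|\le2^k\,.
\end{equation}

\begin{proposition}\label{prop:II}
On the central path of $\LP_{r,k,\ell}$ we have $|\omega_k-Z(\omega_0)|\le1/2$. Consequently, $\zeta_0$ swings $2^{r+k-1}$ times across $[-\frac1{32},\frac1{32}]$.
\end{proposition}

\begin{proof}
For $1\le i\le k$, let $a_i^\pm=\omega_i+\beta_i\pm\omega_{i-1}>0$, and set
\[
\sigma_i:=\min(a_i^-,a_i^+)\,,\qquad g_i:=\frac1{a_i^-}+\frac1{a_i^+}\,,\qquad h_i:=\frac1{a_i^-}-\frac1{a_i^+}\,.
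\]
Then $\omega_i=|\omega_{i-1}|-\beta_i+\sigma_i>-\beta_i$ and $\sigma_i\le2/g_i$. Also $|h_i|\le g_i$, and $h_i$ has the sign of $\omega_{i-1}$. Put $h_{k+1}:=\gamma/16$, with $\gamma$ as in Lemma~\ref{lem:cubic}~(ii). Stationarity with respect to $w_i$, together with~\eqref{eq:mult}, gives
\begin{equation}\label{eq:balance}
g_i=\frac{n_i}{D-\omega_i}+h_{i+1}\ge\lambda_i+G_{i+1}+h_{i+1}\,.
\end{equation}
Since $\zeta_0=\omega_k/16>-1/8$, Lemma~\ref{lem:cubic}~(ii) gives $\gamma\ge-10$, so that $h_{k+1}\ge-1$. It also gives $h_{k+1}\le1$ if $\omega_k\le2$. Note finally that $\sum_i2/\lambda_i\le1/2$.

We first show, by increasing induction, that
\[
|\omega_i|\le\beta_i+\sum_{1\le j\le i}\frac2{\lambda_j}\,.
\]
This holds for $i=0$, and it is clear when $\omega_i<0$. If $i\ge1$ and $\omega_i\ge0$, then $h_{i+1}\ge-G_{i+1}$, since $h_{i+1}\ge0$ for $i<k$ and $h_{k+1}\ge-1$. So~\eqref{eq:balance} gives $g_i\ge\lambda_i$. Hence $\sigma_i\le2/\lambda_i$, and the induction step follows from $\beta_{i-1}=2\beta_i$. In particular, $|\omega_i|\le2\beta_i$ for all $i$, and therefore $|h_{k+1}|\le1=G_{k+1}$.

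We now use decreasing induction. If $|h_{i+1}|\le G_{i+1}$, then~\eqref{eq:balance}, \eqref{eq:mult} and $\omega_i\le2\beta_i$ give $\lambda_i\le g_i\le G_i$, and so $|h_i|\le G_i$. Thus $\sigma_i\le2/\lambda_i$ for every $i$. As the folds are $1$-Lipschitz, $|\omega_k-Z(\omega_0)|\le\sum_i\sigma_i\le1/2$.

The interval $[-2^{k-1},2^{k-1}]$ contains $2^{k-1}+1$ even integers. By~\eqref{eq:zigzag}, Proposition~\ref{prop:I} and Lemma~\ref{lem:swing}, the function $\omega_k=16\zeta_0$ swings $2^{k-1}2^r$ times across $[-\frac12,\frac12]$.
\end{proof}

\subsection{Curvature analysis}
The oscillations of $z_\ell$ are tiny. We make them visible by stretching one coordinate, at a controlled cost in the size of the data.

\begin{lemma}\label{lem:stretch}
Consider a linear program satisfying Assumption~\ref{ass}. Let $z$ be a variable of zero cost which occurs in six inequalities, one of which is $E+z\ge0$. Suppose that $z(\mu)$ swings $\nu$ times across $[-\delta,\delta]$ on $(0,\bar\mu]$, where $\delta\le1\le\bar\mu$. Then rescaling $z$ and these six inequalities yields a program satisfying Assumption~\ref{ass} with $\kappa(\cpath)\ge3(\nu-1)$. The entries of the six rows grow by a factor of at most $M^2$, and $\Delta$ by a factor of at most $M^7$, where $\log M=O(\log(\Lambda\bar\mu/\delta))$.
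\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:cramer} and~\ref{lem:size}, we have $\norm{(x,s,y)}\le R$ on $(0,\bar\mu]$ for some $R\lesssim\bar\mu$. Let $M=\lceil20R/\delta\rceil$. Use $Mz$ as a variable in place of $z$, multiply the inequality $E+z\ge0$ by $M^2$, and multiply the other five by $M$. The new data are integers and satisfy the stated bounds. The function~\eqref{eq:barrier} only changes by a constant. So the new central path is obtained from the old one by multiplying $z$ and the six slacks by the factors above, and dividing the six dual variables by the corresponding factors.

Consider the polygonal curve inscribed in the new path at the $\nu+1$ parameters witnessing the swings. If $\cpath=x$, the coordinate $Mz$ changes by at least $40R$ along each edge, with alternating signs, and the rest of the edge vector has norm at most $2R$. In the four other cases, the slack $M^2(E+z)$ changes by at least $40MR$, with alternating signs, and the rest has norm at most $2MR$. So each of the $\nu-1$ angles between consecutive edge vectors is at least $\pi-2\arctan\frac1{20}>3$.
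\end{proof}

On its own, the cubic block already improves the main theorem of~\cite{ABGJ14}.

\begin{theorem}\label{th:three}
For every $r\ge1$, there is a linear program satisfying Assumption~\ref{ass}, with $3r+4$ inequalities in dimension $r+1$, whose primal and primal-dual central paths have total curvature at least $3(3^r-1)$.
\end{theorem}

\begin{proof}
Take~\eqref{eq:III} with $\ell=r$ and $q=E=1$, regard $z_0$ as a variable, add the inequality $z_0\le1$, and minimize $z_0$. The origin is strictly feasible. Eliminating $z_1$ between the first two inequalities bounds $z_0$ from below, and so the feasible set is bounded.

The point $(-\frac12,0,\dots,0)$ is feasible, hence $z_0(\mu)\le-1/32$ for small $\mu$. At the analytic center we have $\gamma=-1/(1-z_0)$. If $z_0\le1/32$ there, then $(\gamma+2)(\frac14-z_0)\ge\frac{30}{31}\cdot\frac7{32}>\frac15$, contradicting Lemma~\ref{lem:cubic}~(ii). Hence $z_0(\mu)\ge1/32$ for large $\mu$. So $z_0$ swings once across $[-\frac1{32},\frac1{32}]$ on some interval $(0,\bar\mu]$. Proposition~\ref{prop:III} and Lemma~\ref{lem:stretch} complete the proof.
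\end{proof}

With all three blocks, we obtain the following family.

\begin{proposition}\label{prop:family}
For all $r,\ell\ge1$ and $k\ge2$, there is a linear program satisfying Assumption~\ref{ass}, in dimension $d=2r+k+\ell+2$, such that
\[
m\le3r+3\ell+1000\cdot4^k\,,\qquad\log_2\Delta\le C_1(2^r+k+3^\ell)\,,\qquad\kappa(\cpath)\ge2^r\,2^k\,3^\ell\,,
\]
where $C_1\ge1$ is an absolute constant. Its length is $O(md+2^r+3^\ell)$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:III} and~\ref{prop:II}, on the central path of $\LP_{r,k,\ell}$ the function $\zeta_\ell$ swings $\nu=2^{r+k-1}3^\ell$ times across $[-2\eta_\ell,2\eta_\ell]$. So does $z_\ell=q\zeta_\ell$, because $q\ge1$. Apply Lemma~\ref{lem:stretch} with $\delta=2\eta_\ell$ and $\bar\mu=T_0^2$. The curvature is then at least $3(\nu-1)\ge2\nu$. By Lemma~\ref{lem:data}, we have $\log M=O(2^r+k+3^\ell)$. Since the six rescaled rows have a bounded number of non-zero entries, the bounds of Lemma~\ref{lem:data} on $\Delta$ and on the length persist.
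\end{proof}

We can now prove the main result. Recall that $K(m,L)$ is the maximum of $\kappa(\cpath)$ over the linear programs satisfying Assumption~\ref{ass}, in any dimension, with at most $m$ inequalities and $\Delta\le2^L$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for the primal as well as the primal-dual central path,
\[
C^{-1}\sqrt m\,L^2\le K(m,L)\le C\sqrt m\,L^2
\]
whenever $m\ge C$ and $C\log m\le L\le2^{m/5}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}. For the lower bound, let $r$, $k$, $\ell$ be the largest integers such that
\[
2^r\le\frac L{3C_1}\,,\qquad1000\cdot4^k\le\frac m{50}\,,\qquad3^\ell\le\frac L{3C_1}\,.
\]
If $C$ is large enough, then $r,\ell\ge1$ and $2\le k\le\log_2m\le L/(3C_1)$. Moreover, $3r+3\ell\le3(1+\log_32)\log_2L\le0.98\,m$. So the program of Proposition~\ref{prop:family} has at most $m$ inequalities and satisfies $\Delta\le2^L$. Its total curvature is at least $2^r2^k3^\ell=\Omega(\sqrt m\,L^2)$.
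\end{proof}

\begin{corollary}\label{cor:bits}
Among linear programs satisfying Assumption~\ref{ass}, the following hold for all large $r$ and $n$.
\begin{enumerate}[(i)]
\item The least value of $\log_2\Delta$ for which a total curvature of $2^r$ is reached with at most $3r+4$ inequalities is $\Theta(2^{r/2}r^{-1/4})$.
\item The largest total curvature for programs of length at most $n$ is $O(n^{5/2})$ and $\Omega(n^{5/2}/\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Necessity follows from Theorem~\ref{th:upper}. For sufficiency, apply Theorem~\ref{th:main} with $m=3r+4$ and with $L$ a large constant multiple of $2^{r/2}r^{-1/4}$. This $L$ is at most $2^{m/5}$ for large $r$.

(ii) A program of length at most $n$ has $m\le n$ and $\Delta\le2^n$, so Theorem~\ref{th:upper} gives the upper bound. For the lower bound, use Proposition~\ref{prop:family} with the largest $r,k,\ell$ such that $2^r,3^\ell\le\varepsilon n$ and $4^k\le\varepsilon n/\log n$. Then $d=O(\log n)$, and the length is at most $n$ if the constant $\varepsilon>0$ is small enough.
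\end{proof}

\begin{remark}
Some upper limit on $L$ is needed in Theorem~\ref{th:main}, since $K(m,L)=O(m\,2^m)$ for all $L$ by~\cite{DMS}. We do not claim that the limit $2^{m/5}$ is the best possible. Nor do we determine the exact exponential growth rate in $m$ when the coefficients are unrestricted. Theorem~\ref{th:three} and~\cite{DMS} place its base between $3^{1/3}$ and $2$.
\end{remark}

\end{document}
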